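# Nearly Linear-Time Approximation of the Fast RobustSTL Subproblems with Nested Periods

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fast RobustSTL extracts a trend and separates seasonal components by solving two convex problems with a generalized ADMM (GADMM). Its $O(1/k)$ guarantee involves Euclidean norms that can hide a factor $\sqrt N$, where $N$ is the length of the series. We replace this factor by a polylogarithmic one. We assume a fixed number of periods, each dividing the next, and a series at least four times as long as the longest period. For separable Lipschitz losses on differences of order at most two, plus a smooth loss on the sum of the components, we give a primal-dual method with $O(N)$ work per iteration whose $O(1/k)$ term depends on an $\ell_1$ distance. Under these assumptions, both Fast RobustSTL problems can be solved within a factor $1+\epsilon$ in $\tilde O(N/\epsilon)$ real-arithmetic operations, uniformly in the data, periods and regularization weights. In contrast, we exhibit trend problems on which GADMM, started from zero, needs $\Omega(\sqrt N)$ iterations to reach one percent error for every step size.

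**KEYWORDS:** time series; seasonal-trend decomposition; multilevel frame; area convexity

## 1 INTRODUCTION

Long time series often combine a trend, several seasonal patterns, abrupt changes and outliers. RobustSTL [2] handles abrupt changes and outliers with $\ell_1$ losses and penalties. Wen et al. [1] extended it to several periods and wrote its two optimization steps as $\min_x f(Ax)$. Their solver, GADMM, replaces $A^TA$ by a matrix $G\succeq A^TA$ built from circulants, so an iteration costs $O(N\log N)$. Their main result [1, Theorem 4.1] states that, with an optimally tuned step size,

$$f(A\bar x_k)-f(Ax^*)\le\frac{\|u_0-u^*\|_2\,\|\sqrt G(x_0-x^*)\|_2}{k},\qquad u^*\in\partial f(A\bar x_k).\tag{1}$$

This does not give a nearly linear total running time. For an $\ell_1$ loss, each nonzero residual contributes an entry $\pm1$ to $u^*$. If $u_0=0$ and a fixed fraction of the residuals are nonzero, the numerator is at least of order $\sqrt N\|A(x_0-x^*)\|_2$. When the required correction is concentrated, as it is at a jump of the trend, this exceeds $\|A(x_0-x^*)\|_1$ by a factor of order $\sqrt N$.

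We remove this loss for a class of problems containing both applications of (1), provided that the periods are nested and the series covers four of the longest periods. There are three results.

- Theorem 4.1 gives a rate governed by $\|A(x_0-x^*)\|_1$, up to logarithms. The smooth term converges as $1/k^2$, and each iteration costs $O(N)$.
- Corollary 4.2 gives $(1+\epsilon)$-approximations for both problems in $\tilde O(N/\epsilon)$ operations. To our knowledge, no nearly linear bound valid for all such periods and weights was known for either.
- Proposition 5.1 shows that the factor $\sqrt N$ is a real cost of GADMM.

**Table 1: Guarantees for trend extraction with period $T\le N/4$.**

| Algorithm | Cost per iteration | Total cost |
|---|---|---|
| GADMM [1] | $O(N\log N)$ | $\Omega(N^{3/2})$ for 1% error in the worst case (Proposition 5.1) |
| Interior point method [6] | – | $\tilde O(N^{3/2}\log(1/\epsilon))$ |
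| This paper | $O(N)$ | $O(N\log^3N\,(1/\epsilon+\log\log N))$ |

Section 2 reviews earlier work. Section 3 builds a preconditioner, and Section 4 gives the algorithm and its guarantees. Section 5 compares it with GADMM, and Section 6 concludes. Proofs are in the Appendix.

## 2 RELATED WORK

GADMM is a preconditioned form of the primal-dual method of Chambolle and Pock [3]. Jacobs et al. [4] use FFT preconditioning to obtain rates independent of the grid size for image denoising and the earth mover's distance. Their bounds are for additive error in a normalized continuum limit, and their denoising bound needs $O(\epsilon^{-3/2})$ iterations. Chen et al. [5] determine the optimal Euclidean KKT residual among linear-span accelerations of linearized ADMM. These results remain in Hilbert geometry.

Trend extraction is a linear program on a cylindrical grid, which has separators of size $O(\sqrt N)$. The best bound we know for general periods follows from Dong et al. [6]. It is $\tilde O(N^{3/2}\log(1/\epsilon))$, with logarithmic dependence on conditioning. Our bound is smaller when $\epsilon\gg N^{-1/2}$. Interior point methods remain faster at high accuracy, and they are already nearly linear when the treewidth is polylogarithmic.

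Our strategy comes from Sherman's work on maximum flow: construct a preconditioner of polylogarithmic quality [7], then use an area-convex regularizer [8]. We use the form of this regularizer studied by Jambulapati and Tian [9], who give an $O(\log d/\epsilon)$-iteration solver for box-simplex games. Our solver combines it with optimistic updates [10] and accelerated averaging [11]. Graph preconditioners do not apply directly here, since a second difference involves three entries.

Our preconditioner descends from multilevel hat-function systems [12] and their tensor-product versions for anisotropic quadratic problems [13]. Level-by-level $\ell_1$ estimates are classical in the wavelet analysis of bounded variation [14], and our boundary treatment uses Hestenes' reflection [15]. The new ingredient is one system on a finite record that is stable for all nested seasonal differences at once, in $\ell_1$ and in $\ell_2$.

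## 3 PROPOSED APPROACH

### 3.1 Model Overview

Series are indexed by $[N]=\{0,\dots,N-1\}$. Write $(\nabla_Tx)(t)=x(t+T)-x(t)$ wherever both entries exist, and $\nabla=\nabla_1$.

**Assumption A.** The periods satisfy $1=T_0<T_1<\dots<T_m$, each divides the next, and $N\ge4T_m$.

The periods $24,168,672$ and length $5376$ used in [1] satisfy this assumption. Put

$$\mathcal D=\{I\}\cup\{\nabla_{T_i}^j:0\le i\le m,\ j=1,2\},\qquad \Lambda=(\log_2N)^{m+1}.$$

The unknown $x=(x^1,\dots,x^p)$ consists of $p$ series. Their sum is denoted by $Sx$, and also by $x^0$. Given arbitrary weights $\lambda_{i,D}\ge0$, let $Ax$ stack the vectors $\lambda_{i,D}Dx^i$ for $0\le i\le p$ and $D\in\mathcal D$. We minimize

$$F(x)=f(Ax)+q(Sx),\qquad f(y)=\sum_nf_n(y_n).\tag{2}$$

Each $f_n$ is convex and 1-Lipschitz. The function $q$ is convex with $L$-Lipschitz gradient, and we allow $L=0$ only if $q=0$.

Trend extraction [1, Eq. (5)] is the case $p=m=1$,

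$$F(\tau)=\|g-\nabla_T\tau\|_1+\lambda_1\|\nabla\tau\|_1+\lambda_2\|\nabla^2\tau\|_1.\tag{3}$$

Seasonal separation [1, Eq. (17)] is the case $p=m$,

$$F(x)=\tfrac12\|s-Sx\|_2^2+\sum_{i=1}^m\big(\lambda_{1,i}\|\nabla x^i\|_1+\lambda_{2,i}\|\nabla^2x^i\|_1+\lambda_{3,i}\|\nabla_{T_i}^2x^i\|_1\big).\tag{4}$$

Throughout, $C$ and the constants in $O(\cdot)$ depend only on $m$ and $p$. Real arithmetic, comparisons, $\exp$ and $\log$ have unit cost. Absolute values, squares and inequalities of vectors and matrices are entrywise.

### 3.2 A Multilevel Frame for Seasonal Differences

We first construct vectors $w_a\in\mathbb R^N$, called atoms. Each has a weight $\sigma_a>0$ and majorants $b_a^D\ge|Dw_a|$ for $D\in\mathcal D$.

If $N\ge8T_m$, append the auxiliary period $T_m\lfloor N/(4T_m)\rfloor$. The length is then between four and eight times the largest period. Now recurse on the number of periods.

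**Base case.** If the only period is 1, the atoms are $1$, $t$ and $(t-s)_+$ for $1\le s\le N-2$. Set $b_a^D=|Dw_a|$ and $\sigma_a=N\|w_a\|_2^2$.

**Recursive step.** Let $T=T_1$ and $E=\lfloor\log_2T\rfloor$. For $0\le e\le E$, put $h=2^e$ and

$$\Gamma_e=\{0,h,2h,\dots,(\lfloor T/h\rfloor-1)h\}+T\mathbb Z.$$

These grids are nested, from $\Gamma_0=\mathbb Z$ to $\Gamma_E=T\mathbb Z$. The gaps of $\Gamma_e$ lie in $[h,2h)$ and are at most $T$. Let $\psi_{e,g}$ be the piecewise linear hat function of $\Gamma_e$ at node $g$.

Recursively construct atoms $\xi$ on $J=\{-1,\dots,\lceil N/T\rceil\}$ for the periods $T_i/T$, $i\ge1$. For a sequence $z$, write $z\star\chi=\sum_rz(r)\chi(\cdot-rT)$. Each triple $a=(e,g,\xi)$ with $g\in\Gamma_e\cap[0,T)$ defines

$$w_a=\xi\star\psi_{e,g},\qquad\sigma_a=2h(E+1)\sigma_\xi,$$

$$b_a^D=\begin{cases}b_\xi^{D'}\star\psi_{e,g},&D=I\text{ or }D=\nabla_{T_i}^j\text{ with }i\ge1,\\ b_\xi^I\star|\nabla^j\psi_{e,g}|,&D=\nabla^j,\ e<E,\\ b_\xi^{\nabla^j}\star\chi_j,&D=\nabla^j,\ e=E.\end{cases}\tag{5}$$

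In the first line, $D'$ is $I$ or $\nabla^j_{T_i/T}$, respectively. In the last, $\chi_1=T^{-1}\mathbf 1_{[0,T)}$ and $\chi_2=T^{-1}\mathbf 1_{\{T-1\}}$. Atoms are restricted to $[N]$, and majorants to the rows of $D$.

**Lemma 3.1.** *Under Assumption A, there are $O(N)$ atoms and $b_a^D\ge|Dw_a|$. There are linear functionals $\alpha_a$ such that, for all $x\in\mathbb R^N$, $D\in\mathcal D$ and coefficients $\gamma$:*

(a) $x=\sum_a\alpha_a(x)w_a$.

(b) $\sum_a|\alpha_a(x)|\,\|b_a^D\|_1\le C\Lambda\|Dx\|_1$.

(c) $\|\sum_a\gamma_aw_a\|_2^2\le\sum_a\sigma_a\gamma_a^2$ *and* $\sum_a\sigma_a\alpha_a(x)^2\le C\Lambda^2\|x\|_2^2$.

(d) *The maps $x\mapsto(\alpha_a(x))_a$, $\gamma\mapsto\sum_a\gamma_aw_a$ and $\gamma\mapsto\sum_a\gamma_ab_a^D$, and the transposes of the last two, cost $O(N)$.*

Part (b) holds for each $D$ separately with the same coefficients. This is why the regularization weights will not enter the complexity.

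### 3.3 Coupling Multiple Components

Components can be large while their sum is small. To handle this cancellation, let $\omega_{i,a}=\sum_D\lambda_{i,D}\|b_a^D\|_1$, and choose $i(a)\in\{1,\dots,p\}$ minimizing it. Each atom yields two kinds of directions:

- The *direct* direction adds $w_a$ to component $i(a)$.
- For each $i\in\{1,\dots,p\}\setminus\{i(a)\}$, a *transfer* direction adds $w_a$ to component $i$ and subtracts it from component $i(a)$.

Let the columns of $V$ be these directions and their negatives. The corresponding column of $B$ has $\lambda_{i,D}b_a^D$ in block $(i,D)$ for every $i$ that the direction changes, and zeros elsewhere. A direct direction also changes the sum, indexed by $i=0$.

Let $K=AV$ and $\omega=B^T\mathbf 1$. For a column $v$, set $\beta_v=2L\sigma_a$ if it is direct and $\beta_v=0$ otherwise. Write $\|c\|_\beta^2=\sum_v\beta_vc_v^2$. Delete the columns with $\omega_v=\beta_v=0$, which do not affect $F$. Let $d=O(N)$ be the number that remain.

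**Lemma 3.2.** *Under Assumption A, $B\ge|K|$ and $L\|SVc\|_2^2\le\|c\|_\beta^2$ for all $c$. Products with $V$, $K$, $B$ and their transposes cost $O(N)$. For all $x_0,x$, there is $\gamma\ge0$ with $F(x_0+V\gamma)=F(x)$ and*

$$\langle\omega,\gamma\rangle\le C\Lambda\|A(x-x_0)\|_1,\qquad\|\gamma\|_\beta^2\le C\Lambda^2L\|S(x-x_0)\|_2^2.$$

## 4 OPTIMIZATION METHODOLOGY

GADMM uses one dual step size for all rows. We instead let each row's step size depend on the current coefficients, through Sherman's term $\langle Bc,u^2\rangle$.

Fix $R>0$ and an iteration count $k$. Set $c_{0,v}=R/(d\omega_v)$ if $\omega_v>0$, and $c_{0,v}=0$ otherwise. Opposite columns receive equal values, so $Vc_0=0$. On $c\ge0$, define $\Psi(c)=\sum_v\Psi_v(c_v)$ by

$$\Psi_v''(z)=\max\{200\,\omega_v/z,\ 4\beta_v/k\},\qquad\Psi_v(c_{0,v})=\Psi_v'(c_{0,v})=0.\tag{6}$$

Let $\eta_t=t/k$ and $\theta_t=\sum_{s\le t}\eta_s=t(t+1)/(2k)$. The conjugate of $f$ is $f^*$.

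**Algorithm 1: Frame-preconditioned primal-dual method**

Input $x_0,R,k$. Set $\bar x_0=x_0$, $u_0=0$ and $z_0=0$. For $t=1,\dots,k$:

1. $\hat x_t=(\theta_{t-1}\bar x_{t-1}+\eta_tx_{t-1})/\theta_t$ and $g_t=(SV)^T\nabla q(S\hat x_t)$.
2. $z_t=z_{t-1}+\eta_tg_t+\eta_{t-1}K^Tu_{t-1}$ and $\zeta_t=z_t+\eta_tK^Tu_{t-1}+B^Tu_{t-1}^2$.
3. $c_t=\arg\min_{c\ge0}\{\langle\zeta_t,c\rangle+\Psi(c)\}$ and $x_t=x_0+Vc_t$.
4. $\bar x_t=(\theta_{t-1}\bar x_{t-1}+\eta_tx_t)/\theta_t$.
5. $u_t\in\arg\max_u\{\theta_t(\langle A\bar x_t,u\rangle-f^*(u))-\langle Bc_t,u^2\rangle\}$.

Return $\bar x_k$.

### 4.1 Implementation Details

**Primal step.** Line 3 is separable. If $\omega_v>0$, then $\Psi_v'$ is logarithmic below $50k\omega_v/\beta_v$ and affine above it, so it has an explicit inverse. If $\omega_v=0$, then $c_{t,v}=\max\{0,-k\zeta_{t,v}/(4\beta_v)\}$.

**Dual step.** Zero rows of $B$ contribute a constant and can be ignored. On each other row, Line 5 is a scalar proximal step. For $f(y)=\|y-b\|_1$,

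$$u_t=\operatorname{clip}_{[-1,1]}\big(\theta_t(A\bar x_t-b)/(2Bc_t)\big).$$

**Setup.** Lemma 3.1(d), applied to all-ones vectors, gives every $\|b_a^D\|_1$ and hence $\omega$ in $O(N)$ operations.

### 4.2 Complexity Analysis

**Theorem 4.1.** *Consider problem (2) under Assumption A. Each iteration of Algorithm 1 uses $O(N)$ operations, one gradient of $q$, and at most one scalar proximal evaluation per row. For every $x_0$, $R>0$, $k\ge1$ and $x$, with $\Delta=\|A(x-x_0)\|_1$,*

$$F(\bar x_k)-F(x)\le C\left[\frac{R+\Lambda\Delta\log\big(N(1+\Delta/R)\big)}{k}+\frac{\Lambda^2L\|S(x-x_0)\|_2^2}{k^2}\right].\tag{7}$$

Choosing $R$ too small costs only a logarithm. For (3) and (4), both distances in (7) are controlled by the objective value, which leads to a relative error guarantee.

**Corollary 4.2.** *Under Assumption A, let $F$ be (3) or (4), with arbitrary data and nonnegative weights. For $0<\epsilon\le1$, a deterministic algorithm finds $x$ with $F(x)\le(1+\epsilon)\min F$ in*

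$$O\big(N(\log N)^{m+2}(1/\epsilon+\log\log N)\big)$$

*operations. For trend extraction, $m=1$.*

**Remark.** Suppose the periods in (4) are not nested, but $N\ge4\max_iT_i$. Build a separate frame with periods $1,T_i$ for each component, use only the columns $\pm w_a$, and set $\beta_v=2pL\sigma_a$. Lemma 3.2 then follows directly from Lemma 3.1, with $\Lambda=\log_2^2N$ and with $\sum_{i\ge1}\|x^i-x_0^i\|_2^2$ in place of $\|S(x-x_0)\|_2^2$. So (7) holds with the same replacements. We do not claim Corollary 4.2 in this case.

## 5 COMPARISON AND DISCUSSION

For (3), take $x=x^*$ and $R$ of order $\Delta$. The bound (7) becomes $O(\Delta\log^3N/k)$. Suppose $u_0=0$ and a fixed fraction of the residuals in (1) are nonzero. Then, by Cauchy–Schwarz, (7) is at most $O(\log^3N)$ times (1), and it can be smaller by a factor of order $\sqrt N/\log^3N$.

No sharper analysis or better step size can close this gap for GADMM.

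**Proposition 5.1.** *Consider (3) with $T=3$ and $\lambda_1=\lambda_2=1/2$. There is an absolute constant $c>0$ such that, for all sufficiently large $N$, some $g$ has the following property. For every step size $\rho>0$ and every $k\le c\sqrt N$, the output of [1, Algorithm 1], with its circulant $G$ and zero initialization, has objective value at least $1.01\min F$.*

Algorithm 1, with the initialization and restarts of Corollary 4.2, reaches this accuracy in $O(\log^3N\log\log N)$ iterations.

The bound (1) applies to arbitrary $A$ and convex $f$, whereas our improvement uses the structure of (2). Our constants are not optimized, and we report no experiments.

## 6 CONCLUSIONS

For a fixed number of nested periods and a series covering four of the longest periods, both optimization steps of Fast RobustSTL admit $(1+\epsilon)$-approximations in $\tilde O(N/\epsilon)$ operations. The main tool is a frame that is stable for all the difference operators involved. We leave open a relative error guarantee for non-nested periods and a better dependence on $\epsilon$.

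## A APPENDIX

### A.1 Proof of Lemma 3.1

We first extend a series past its endpoints while controlling all its differences.

**Lemma A.1.** *Under Assumption A with $m\ge1$, put $T=T_1$. There is a linear extension $x\mapsto\tilde x$ to $[-8T,N+8T)$, computable in $O(N)$ operations, with $\|\tilde x\|_2\le C\|x\|_2$ and $\|D\tilde x\|_1\le C\|Dx\|_1$ for all $D\in\mathcal D$.*

*Proof.* Let $P=\prod_{i=1}^m\nabla_{T_i}^2$, viewed as a polynomial in the forward shift. Its constant term is 1, and all its other terms have degree at least $T$. Its degree is $2\sum_{i\ge1}T_i\le4T_m-2T$. Thus $y=Px$ is defined at least on $\{0,\dots,2T-1\}$. Extend $y$ by

$$\tilde y(-s)=3y(s)-2y(2s),\qquad1\le s<T.$$

The formula also holds at $s=0$. Each new first difference of $\tilde y$ is therefore a fixed combination of first differences of $y$. The same holds for second differences centered at negative indices, and at zero

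$$\tilde y(-1)-2y(0)+y(1)=-2\big(y(0)-2y(1)+y(2)\big).$$

Each old difference is used a bounded number of times. Hence $\|\nabla^j\tilde y\|_1\le C\|\nabla^jy\|_1$ for $j=0,1,2$, and $\|\tilde y\|_2\le C\|y\|_2$.

Define $\tilde x(-s)=\tilde y(-s)-((P-I)x)(-s)$. The last term uses only original entries of $x$, and $P\tilde x=\tilde y$. This gives the bounds on $\|\tilde x\|_1$ and $\|\tilde x\|_2$.

For $D=\nabla^j$, we have

$$(D\tilde x)(-s)=(D\tilde y)(-s)-((P-I)Dx)(-s),$$

and $\|D\tilde y\|_1\le C\|PDx\|_1\le C\|Dx\|_1$.

For $D=\nabla_{T_i}^j$ with $i\ge1$, factor $P=P'D$. The polynomial $P'$ has constant term $\pm1$ and no other term of degree below $T$. So $\pm(D\tilde x)(-s)$ equals $\tilde y(-s)$ minus a fixed combination of shifts of $Dx$. Also $\|\tilde y\|_1\le C\|P'Dx\|_1\le C\|Dx\|_1$.

This extends $x$ to the left by $T-1\ge T/2$ entries. Reversing time gives an extension to the right. Sixteen repetitions on each side finish the proof. ∎

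*Proof of Lemma 3.1.* We induct on the number of periods, including the auxiliary one. The induction proves the lemma with $\Lambda$ replaced by

$$\Lambda_*=\prod_{i\ge1}\big(1+\lfloor\log_2(T_i/T_{i-1})\rfloor\big),$$

which is at most $\Lambda$. A recursive step preserves Assumption A and increases the ratio of length to largest period by at most 3. So the base case has bounded length.

In the base case, take the coefficients $x(0)$, $\nabla x(0)$ and $\nabla^2x(s-1)$. They give (a). If an atom is not annihilated by $\nabla^j$, its coefficient is a difference of order at least $j$. Since the length is bounded, this gives (b). Cauchy–Schwarz gives the first part of (c), and the remaining claims are immediate.

For the inductive step, let $\Lambda'=\Lambda_*/(E+1)$ be the factor for the frame on $J$.

**Majorants.** Every translate $\psi_{e,g}(\cdot-rT)$ that meets $[N]$ has $r\in J$. Hence, on the rows of a seasonal difference $D$,

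$$D(\xi\star\psi_{e,g})=(D'\xi)\star\psi_{e,g},$$

and only existing entries of $D'\xi$ occur. For lag one, $\nabla^jw_a=\xi\star\nabla^j\psi_{e,g}$. At level $E$, the atom linearly interpolates $\xi$ at the nodes $rT$, so $\nabla^jw_a=(\nabla^j\xi)\star\chi_j$. These identities show that (5) gives majorants. We will use

$$\|\psi_{e,g}\|_1\le2h,\qquad\|\nabla^j\psi_{e,g}\|_1\le4h^{1-j},\qquad\|\chi_j\|_1=T^{1-j}.\tag{8}$$

**Coefficients.** Take $\tilde x$ from Lemma A.1 and set it to zero elsewhere. Let $\mu_e(g)$ be its mean over $|t-g|<h$, and put $Q_e=\sum_{g\in\Gamma_e}\mu_e(g)\psi_{e,g}$. For $g\in\Gamma_e\cap[0,T)$ and $r\in J$, define

$$y_{e,g}(r)=\mu_e(g+rT)-Q_{e+1}(g+rT)\quad(e<E),\qquad y_{E,0}(r)=\mu_E(rT).$$

We have $Q_0=\tilde x$. Since the grids are nested, $Q_e-Q_{e+1}$ is piecewise linear on $\Gamma_e$. Telescoping gives $x=\sum_{e,g}y_{e,g}\star\psi_{e,g}$ on $[N]$. Thus $\alpha_{(e,g,\xi)}(x)=\alpha_\xi(y_{e,g})$ satisfies (a).

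We can write

$$y_{e,g}(r)=\sum_{|s|\le6h}\kappa_{e,g}(s)\,\tilde x(g+rT+s),$$

where $\kappa_{e,g}$ does not depend on $r$, $\|\kappa_{e,g}\|_1\le2$ and $\|\kappa_{e,g}\|_\infty\le2/h$. All these windows lie in $[-8T,N+8T)$, and each point belongs to at most 13 windows of a given level.

Independence of $r$ means that $D'y_{e,g}$ is obtained by applying the same kernel to $D\tilde x$. So, for $D$ as in the first line of (5),

$$h\sum_g\|D'y_{e,g}\|_1\le C\|Dx\|_1,\qquad h\sum_g\|y_{e,g}\|_2^2\le C\|x\|_2^2.\tag{9}$$

The second inequality also uses Cauchy–Schwarz in each window.

For $e<E$, the kernel annihilates affine functions, because centered means and linear interpolation reproduce them. On a window, $\tilde x$ differs uniformly from a polynomial of degree below $j$ by at most $(12h)^{j-1}\sum_{\rm window}|\nabla^j\tilde x|$. Summing over windows gives

$$\sum_g\|y_{e,g}\|_1\le Ch^{j-1}\|\nabla^jx\|_1\qquad(e<E,\ j=1,2).\tag{10}$$

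**Proof of (b).** Apply the inductive hypothesis to each $y_{e,g}$, and use (8). In the three cases of (5), the contribution of level $e$ is at most $C\Lambda'$ times, respectively,

$$h\sum_g\|D'y_{e,g}\|_1,\qquad h^{1-j}\sum_g\|y_{e,g}\|_1,\qquad T^{1-j}\|\nabla^jy_{E,0}\|_1.$$

The first two are at most $C\|Dx\|_1$ by (9) and (10). For the third, (9) and $T<2^{E+1}$ give the bound

$$CT^{-j}\|\nabla_T^jx\|_1\le C\|\nabla^jx\|_1.$$

Summing over the $E+1$ levels proves (b).

**Proof of (c).** The hats of one level are nonnegative and sum to one. By Jensen's inequality and (8),

$$\Big\|\sum_gz_g\star\psi_{e,g}\Big\|_2^2\le2h\sum_g\|z_g\|_2^2.$$

Apply the inductive hypothesis to $z_g=\sum_\xi\gamma_{(e,g,\xi)}\xi$, then Cauchy–Schwarz over the levels. This proves the first inequality. For the second, (9) gives

$$\sum_a\sigma_a\alpha_a(x)^2\le C(E+1)\Lambda'^2\sum_{e,g}h\|y_{e,g}\|_2^2\le C\Lambda_*^2\|x\|_2^2.$$

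**Proof of (d).** There are at most $\sum_eT/2^e\le2T$ pairs $(e,g)$. Each requires one recursive call of size $|J|=O(N/T)$. This bounds both the number of atoms and the cost of the recursive calls by $O(N)$. Prefix sums give all the $y_{e,g}$ in $O(N)$ operations.

Every function on the right of a $\star$ in (5) has $O(1)$ nonzero second differences. To add $O(N)$ translates of these functions, accumulate their second differences and take two cumulative sums. Transposing these operations gives the transposed products at the same cost. ∎

### A.2 Proof of Lemma 3.2

The inequality $B\ge|K|$ and the operation counts follow from Lemma 3.1. Transfer directions vanish under $S$. If $c_a^\pm$ are the coefficients of the two direct columns of atom $a$, then

$$L\|SVc\|_2^2\le L\sum_a\sigma_a(c_a^+-c_a^-)^2\le\|c\|_\beta^2.$$

Let $y=x-x_0$. Give the direct direction the coefficient $\alpha_a(Sy)$, and the transfer to component $i$ the coefficient $\alpha_a(y^i)$. By linearity and Lemma 3.1(a), these directions sum to $y$. Choose between opposite columns to obtain $\gamma\ge0$. Omitting deleted columns does not change $F$.

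Since $\omega_{i(a),a}\le\omega_{i,a}$ for $i\ge1$,

$$\langle\omega,\gamma\rangle\le\sum_a\Big[\omega_{0,a}|\alpha_a(Sy)|+3\sum_{i\ge1}\omega_{i,a}|\alpha_a(y^i)|\Big]\le C\Lambda\|Ay\|_1$$

by Lemma 3.1(b). Finally, Lemma 3.1(c) gives

$$\|\gamma\|_\beta^2=2L\sum_a\sigma_a\alpha_a(Sy)^2\le C\Lambda^2L\|Sy\|_2^2.\qquad∎$$

### A.3 Proof of Theorem 4.1

The cost per iteration follows from Lemma 3.2 and Section 4.1. The rate follows by inserting the vector $\gamma$ of Lemma 3.2 into the next proposition and using $d,\Lambda=O(N)$.

**Proposition A.2.** *For every $\gamma\ge0$, with $W=\langle\omega,\gamma\rangle$,*

$$F(\bar x_k)-F(x_0+V\gamma)\le\frac2{k+1}\Big[12(R+W)+200W\log\Big(1+\frac{dW}R\Big)+\frac2k\|\gamma\|_\beta^2\Big].$$

*Proof.* Put $c=c_0+\gamma$ and $x=x_0+Vc=x_0+V\gamma$. Define

$$p_t=Bc_t,\qquad\delta_t=u_t-u_{t-1},\qquad\nu_t=u_t^2-u_{t-1}^2,$$

with $\delta_0=\nu_0=0$ and $\zeta_0=0$. The domain of $f^*$ lies in the unit cube, so $|\delta_t|\le2$ and $|\nu_t|\le\min\{1,2|\delta_t|\}$.

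For nonnegative vectors, write

$$\|c\|_\omega=\langle\omega,c\rangle,\qquad H(c',c'')=\sum_v\omega_v\big(\sqrt{c'_v}-\sqrt{c''_v}\big)^2.$$

Abbreviate $H_t=H(c_t,c_{t-1})$ and $H_*=H(c,c_k)$.

**Dual step.** Let $Y_t=\theta_t(\langle A\bar x_t,u_t\rangle-f^*(u_t))$ and $Y_0=0$. The objective in Line 5 at time $t-1$ is a concave function minus $\langle p_{t-1},u^2\rangle$. Evaluating it at $u_t$ and comparing with its maximizer $u_{t-1}$ gives

$$\theta_{t-1}\big(\langle A\bar x_{t-1},u_t\rangle-f^*(u_t)\big)\le Y_{t-1}+\langle p_{t-1},\nu_t-\delta_t^2\rangle.$$

For $t=1$, both sides are zero. Line 4 and Fenchel's inequality now give

$$Y_t\le Y_{t-1}+\eta_tf(Ax)+\eta_t\langle K(c_t-c),u_t\rangle+\langle p_{t-1},\nu_t-\delta_t^2\rangle.\tag{11}$$

Testing Line 5 at time $k$ with a subgradient of $f$ at $A\bar x_k$ gives

$$\theta_kf(A\bar x_k)\le Y_k+\|c_k\|_\omega.\tag{12}$$

**Smooth term.** We have $\bar x_t-\hat x_t=(\eta_t/\theta_t)V(c_t-c_{t-1})$ and $\eta_t^2/(2\theta_t)\le1/k$. Apply smoothness at $\hat x_t$, then convexity at $\bar x_{t-1}$ and at $x$. With Lemma 3.2, this yields

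$$\theta_tq(S\bar x_t)\le\theta_{t-1}q(S\bar x_{t-1})+\eta_tq(Sx)+\eta_t\langle g_t,c_t-c\rangle+\tfrac1k\|c_t-c_{t-1}\|_\beta^2.\tag{13}$$

**Primal step.** Let $D_\Psi$ be the Bregman divergence of $\Psi$. By (6), $\Psi_v''(z)\ge100\omega_v/z+2\beta_v/k$. Together with $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$, this gives

$$D_\Psi(c',c'')\ge100H(c',c'')+\tfrac1k\|c'-c''\|_\beta^2.$$

Let $M_t$ be the minimum in Line 3, with $M_0=0$. Optimality of $c_{t-1}$ and of $c_k$ gives

$$M_t\ge M_{t-1}+\langle\zeta_t-\zeta_{t-1},c_t\rangle+D_\Psi(c_t,c_{t-1}),$$

$$M_k\le\langle\zeta_k,c\rangle+\Psi(c)-D_\Psi(c,c_k).$$

Consequently,

$$\sum_{t=1}^k\Big[\langle\zeta_t-\zeta_{t-1},c_t-c\rangle+\tfrac1k\|c_t-c_{t-1}\|_\beta^2\Big]\le\Psi(c)-100\Big(H_*+\sum_{t=1}^kH_t\Big).\tag{14}$$

**Combining the bounds.** Line 2 implies

$$\eta_t(g_t+K^Tu_t)=\zeta_t-\zeta_{t-1}+K^T(\eta_t\delta_t-\eta_{t-1}\delta_{t-1})-B^T\nu_{t-1}.$$

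Sum (11) and (13) over $t$, and use (12), (14) and this identity. After summing by parts and dropping $-\langle p_{k-1},\delta_k^2\rangle$, we obtain

$$\theta_k\big(F(\bar x_k)-F(x)\big)\le\Psi(c)-100\Big(H_*+\sum_{t=1}^kH_t\Big)+Z+\sum_{t=1}^{k-1}X_t,\tag{15}$$

where

$$Z=\|c_k\|_\omega+\langle K(c_k-c),\delta_k\rangle+\langle p_{k-1},\nu_k\rangle+\langle Bc,u_{k-1}^2\rangle,$$

$$X_t=-\eta_t\langle K(c_{t+1}-c_t),\delta_t\rangle-\langle p_{t+1}-p_{t-1},\nu_t\rangle-\langle p_{t-1},\delta_t^2\rangle.$$

Since $|K|\le B$,

$$X_t\le\big\langle B(|c_{t+1}-c_t|+2|c_{t+1}-c_{t-1}|),|\delta_t|\big\rangle-\langle Bc_{t-1},\delta_t^2\rangle.$$

Fix an entry $B_{nv}$, and put

$$a=\sqrt{c_{t-1,v}},\qquad e=\big|\sqrt{c_{t,v}}-\sqrt{c_{t-1,v}}\big|+\big|\sqrt{c_{t+1,v}}-\sqrt{c_{t,v}}\big|.$$

Both coefficient differences above are at most $2e(a+e)$ in coordinate $v$. So the term multiplying $B_{nv}$ is at most

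$$6e(a+e)|\delta_{t,n}|-a^2\delta_{t,n}^2\le9e^2+12e^2.$$

Summing over $n$ and $v$ gives $X_t\le42(H_t+H_{t+1})$.

For the boundary terms, $Z\le3\|c_k\|_\omega+\|c_{k-1}\|_\omega+3\|c\|_\omega$. Moreover,

$$\|c_k\|_\omega\le2\|c\|_\omega+2H_*,\qquad\|c_{k-1}\|_\omega\le3(\|c\|_\omega+H_*+H_k).$$

Hence $Z\le12\|c\|_\omega+9H_*+3H_k$. The negative term in (15) absorbs all the $H$ terms, leaving

$$\theta_k\big(F(\bar x_k)-F(x)\big)\le\Psi(c)+12\|c\|_\omega.$$

Finally, $\theta_k=(k+1)/2$ and $\|c\|_\omega\le R+W$. Integrate $\Psi_v''(z)\le200\omega_v/z+4\beta_v/k$ twice from $c_{0,v}$, and use $\log(1+z)\le z$. This gives

$$\Psi(c)\le200\sum_{v:\,\omega_v>0}\omega_v\gamma_v\log(1+\gamma_v/c_{0,v})+\tfrac2k\|\gamma\|_\beta^2.$$

Since $\gamma_v/c_{0,v}\le dW/R$, the proposition follows. ∎

### A.4 Proof of Corollary 4.2

Both objectives are convex, piecewise linear-quadratic and nonnegative, so they attain their minimum $F^*$. We first find $x_0$ with $F(x_0)\le C\Lambda^2F^*$ in $O(N)$ operations.

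**Initialization for (3).** Solve $\nabla_Ty=g$ by forward recursion. Put

$$\pi_a=\lambda_1\|b_a^\nabla\|_1+\lambda_2\|b_a^{\nabla^2}\|_1,\qquad\pi_a'=\|b_a^{\nabla_T}\|_1.$$

Let $x_0$ be the sum of $\alpha_a(y)w_a$ over the atoms with $\pi_a\le\pi_a'$. For a minimizer $\tau^*$, Lemma 3.1 gives

$$F(x_0)\le\sum_a\min(\pi_a,\pi_a')|\alpha_a(y)|\le\sum_a\big(\pi_a|\alpha_a(\tau^*)|+\pi_a'|\alpha_a(y-\tau^*)|\big)\le C\Lambda F^*.$$

**Initialization for (4).** Put $\pi_a=\omega_{i(a),a}$. Place $\alpha_a(s)w_a$ in component $i(a)$ if $\pi_a\le\sigma_a|\alpha_a(s)|$, and omit it otherwise. Then

$$F(x_0)\le\sum_a\min\{\pi_a|\alpha_a(s)|,\ \sigma_a\alpha_a(s)^2\}\le\sum_a\big(2\pi_a|\alpha_a(Sx^*)|+4\sigma_a\alpha_a(s-Sx^*)^2\big).$$

The second step distinguishes which of the two summands of $\alpha_a(s)$ is larger in magnitude. Since $\pi_a\le\omega_{i,a}$ for every $i\ge1$, Lemma 3.1 bounds the right side by $C\Lambda^2F^*$.

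**Restarts.** Stop whenever $F(x_0)=0$. Otherwise run Algorithm 1 with $R=F(x_0)$. The triangle inequality gives

$$\|A(x^*-x_0)\|_1\le2R,\qquad L\|S(x^*-x_0)\|_2^2\le8R.$$

By Theorem 4.1, there is a constant $C_1\ge1$ such that, for $k\ge\Lambda$,

$$F(\bar x_k)\le F^*+C_1F(x_0)\Lambda\log N/k.$$

With $k=\lceil2C_1\Lambda\log N\rceil$, the new value is at most $F^*+F(x_0)/2$. After $O(\log\log N)$ such restarts, it is at most $3F^*$. A final run with $k=\lceil3C_1\Lambda\log N/\epsilon\rceil$ finishes the proof. ∎

### A.5 Proof of Proposition 5.1

As in [1], use the variable $v=\nabla\tau$. The objective is $\|Av-b\|_1$, with $A=[M;I/2;\nabla/2]$ and $b=(g,0,0)$, where $M$ sums three consecutive entries. Eliminating the auxiliary variable from GADMM gives

$$v_{t+1}=v_t-(\rho G)^{-1}A^T(2u_t-u_{t-1}),$$

$$u_{t+1}=\operatorname{clip}_{[-1,1]}\big(u_t+\rho(Av_{t+1}-b)\big),$$

with $v_0=0$ and $u_0=u_{-1}=0$.

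The circulant $G$ has symbol $|1+z+z^2|^2+\frac14+\frac14|1-z|^2$. This is a fixed, positive trigonometric polynomial, so its reciprocal is analytic near the unit circle. The entries of $G^{-1}$ therefore decay exponentially with cyclic distance, uniformly in $N$. In particular, $\|v_t\|_\infty\le C_2t/\rho$ for an absolute constant $C_2$.

Take $g=g'+NMe_3$, where $g'=(2,-1,-1,2,-1,-1,\dots)$ and $e_3$ is the third unit vector. Write $b=b'+b''$ accordingly. Then $F^*\le F(0)\le5N$. It suffices to improve the average $\bar v_k$ by $N/20$.

**Case $\rho\ge10C_2k/N$.** Here $\|\bar v_k\|_\infty\le N/10$, so the three rows containing the spike have residual at least $N/2$. Adding $(N/2)e_3$ lowers the fitting term by $3N/2$ and raises the penalties by at most $3N/4$.

**Case $\rho<10C_2k/N$.** For small enough $c$, we have $2k\rho\le1$. Thus clipping fixes $-t\rho b'$ for every $t\le k$. Put $\tilde u_t=u_t+t\rho b'$. Since clipping is 1-Lipschitz, for $t<k$,

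$$|\tilde u_{t+1}|\le|\tilde u_t|+\rho|Av_{t+1}|+\rho|b''|.$$

Also $v_1=0$, and for $1\le t<k$,

$$\rho v_{t+1}=\rho v_t-G^{-1}A^T(2\tilde u_t-\tilde u_{t-1})+(t+1)\rho G^{-1}A^Tb'.$$

Use the maximum norm with weights $\exp(-a\,\mathrm{dist}(i))$, where $\mathrm{dist}(i)$ is the cyclic distance to the middle third of the indices. Rows are indexed by their first nonzero column. For a small absolute constant $a>0$, the maps $A$, $A^T$ and $G^{-1}$ have bounded norms.

Any three consecutive entries of $g'$ sum to zero. Hence $A^Tb'$, like $b''$, is supported within $O(1)$ of the endpoints. Both have weighted norm $O(Ne^{-aN/4})$. The two recurrences then bound the weighted norms of $v_t$ and $\tilde u_t/\rho$ by $C^kNe^{-aN/4}$. Since $k\le c\sqrt N$, we get $\bar v_k=o(1)$ uniformly on the middle third.

Now subtract $1/3$ from $\bar v_k$ on that third. Up to $o(1)$, each residual triple changes from $(2,-1,-1)$ to $(3,0,0)$, which saves 1. The penalty $\frac12\|v\|_1$ rises by at most $1/2$ per triple, and all other changes total $O(1)$. The improvement is at least $N/18-o(N)$, which exceeds $N/20$ for large $N$. ∎
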